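# Stabilizing Additive Value Decomposition Under Smooth Exploration: An Exact Characterization of the Backup Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft backup operators such as Mellowmax and Soft Mellowmax (SM2) are used to stabilize Q-learning, both for a single agent and for teams with a decomposed value function. For one agent with a table, every non-expansion converges. We determine which operators converge for two or more agents. Our setting is additive decomposition in finite, fully observed cooperative games, with synchronous least-squares or probability-normalized updates and a smooth, strictly monotone exploration rule. We prove that a Lipschitz, shift-equivariant, piecewise smooth backup makes the values converge in all games, with high probability for small diminishing steps, if and only if its gradient is the exploration policy. Any mismatch produces an attracting cycle in some six-state game, at every discount factor in $(0,1)$. Under Boltzmann exploration, Mellowmax at the same temperature is therefore the only convergent backup. SM2 with a positive weight parameter fails under every exploration rule in our class. We also give performance bounds for the convergent operators and show that their limits do not overestimate, however large the team.

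## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) seeks policies for a team of agents who share one reward. The number of joint actions is exponential in the size of the team, so the joint action value has to be approximated. Value decomposition does this by combining one utility per agent, through a sum in VDN (Sunehag et al. 2018) or a monotone network in QMIX (Rashid et al. 2018). Bootstrapping from such an approximation can be unstable. Wang et al. (2021) showed that the additive version can diverge on uniform data, and that on-policy data restores local convergence near the optimum. Their global convergence result needs a complete class of joint action values. Later work has studied suboptimal stable points (Tao et al. 2026), instability caused by non-linear mixers (Lee, Lee, and Zhang 2026), and the limits of on-policy exploration in linear Q-learning (Mehta and Meyn 2026).

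One response to instability is to replace the max in the target by a soft operator, such as Mellowmax (Asadi and Littman 2017) or the Boltzmann softmax (Song, Parr, and Carin 2019). Gan, Zhang, and Tan (2021) proposed SM2, which weights Mellowmax by action probabilities, and used it to stabilize value decomposition. They also showed, in a model with independent errors, that overestimation grows linearly with the number of agents. Pan et al. (2021) pursued the same goal with a softmax over joint actions. The guarantees for these operators concern full tables or the bias of a single backup. They leave open the question that motivates them: *which backup operators make multi-agent Q-learning converge?*

We answer this question for additive decomposition, with the synchronous, normalized updates and smooth exploration rules of Section 2. For one agent, non-expansion is sufficient, and the operator can be chosen independently of the exploration rule (Littman and Szepesvári 1996). We show that a second agent removes all of this freedom. Values converge in every game exactly when the gradient of the backup equals the exploration policy, so each exploration rule has at most one convergent backup. The positive half needs no decomposability assumption on the game. The negative half covers every other operator in a broad class, including non-expansions and operators that do not split across agents.

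We then study the quality of the limits. They never overestimate the learned policy. For Mellowmax they are approximate Nash equilibria, and they are nearly optimal when their Bellman targets have a strictly monotone QMIX form.

The convergent pairs are familiar objects: they are the value and policy maps of regularized MDPs (Geist, Scherrer, and Pietquin 2019), and the entropic pair underlies maximum-entropy factorization (Zhang et al. 2021). The closest convergence theorem is that of Baudin and Laraki (2022) for smooth fictitious play. We borrow their idea of bounding the Bellman residual from below to make the values monotone. Their algorithm uses a reward and transition model for every joint action, and Logit-Q (Donmez, Unlu, and Sayin 2023) stores joint action values. Here only the individual utilities are stored. We know of no earlier global convergence theorem for this update on general games, nor of an earlier result that matching is necessary.

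Section 2 sets up the problem. Section 3 contains the characterization and the performance guarantees. Section 4 draws the consequences for SM2, and Section 5 concludes. Proofs are in the Appendix.

## 2 Background

A cooperative game has a finite state space $\mathcal S$ and $N$ agents, each with an action set $\mathcal A$ of size $n\ge2$. A joint action $\mathbf a=(a_1,\dots,a_N)$ earns the shared reward $R(s,\mathbf a)$ and leads to $s'\sim P(\cdot|s,\mathbf a)$. We write $R_{max}=\max|R|$, fix $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. The value of a joint policy $\boldsymbol\pi$ is $V^{\boldsymbol\pi}$, its transition matrix is $P^{\boldsymbol\pi}$, and the optimal value is $V^*$.

### 2.1 Mellowmax and Soft Mellowmax

For $x\in\mathbb R^n$ let $soft_\alpha(x)_b=\exp(\alpha x_b)/\sum_c\exp(\alpha x_c)$. For $\omega>0$, Mellowmax and SM2 are

$$mm_\omega(x)=\frac1\omega\log\sum_b\frac1n\exp(\omega x_b),\qquad sm_{\alpha,\omega}(x)=\frac1\omega\log\sum_b soft_\alpha(x)_b\exp(\omega x_b).$$

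The Boltzmann softmax is $boltz_\alpha(x)=\langle soft_\alpha(x),x\rangle$.

### 2.2 Additive Value Decomposition

Let $\mathcal D$ be the space of additive functions $q(\mathbf a)=\sum_iq_i(a_i)$. The learner keeps a table $Q\in\mathcal D^{\mathcal S}$. The utilities $Q_i(s,\cdot)$ are determined only up to constants that sum to zero, and nothing below depends on that choice.

**Assumption 2.1 (Backup).** The operator $\mathcal B:\mathcal D\to\mathbb R$ is Lipschitz and is $C^\infty$ outside a closed set of measure zero. It satisfies $\mathcal B(0)=0$ and $\mathcal B(q+c)=\mathcal B(q)+c$ for constants $c$.

This includes $\mathcal B(q)=\sum_if(q_i)$ with $f$ the max or any operator of Section 2.1. It also allows centralized operators that are not sums over agents.

**Assumption 2.2 (Exploration).** In state $s$ the agents act independently, agent $i$ with distribution $\pi(Q_i(s,\cdot))$. The rule $\pi$ is $C^\infty$, has positive entries, and is unchanged by adding a constant to its argument. It is strictly monotone: $\langle v,D\pi(x)v\rangle>0$ for every $x$ and every nonconstant $v$.

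Examples are Boltzmann exploration $soft_\omega$ and its mixtures with the uniform distribution.

Given $Q$, let $\boldsymbol\pi$ be the resulting joint policy, and let $\mathbb E$ denote expectation over $\mathbf a\sim\boldsymbol\pi(\cdot|s)$ at the state in question. Define the value, target and mean residual by

$$V(s)=\mathcal B(Q(s,\cdot)),\qquad Y=R+\gamma PV,\qquad e(s)=\mathbb E[Y-Q].$$

The least-squares additive fit to $Y$ under $\boldsymbol\pi$ is (Wang et al. 2021, Theorem 1)

$$\Pi Y=\sum_{i=1}^N\mathbb E[Y\,|\,a_i]-(N-1)\mathbb E[Y].\tag{1}$$

For a fixed $\beta>0$ we study the update

$$Q^{k+1}=Q^k+\eta_k\big(F(Q^k)+\xi^k\big),\qquad F(Q)=\Pi Y-Q+(\beta-1)e.\tag{2}$$

**Assumption 2.3 (Steps and noise).** The steps $\eta_k>0$ are deterministic, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Given the past, $\xi^k$ has mean zero and second moment bounded by a fixed continuous function of $Q^k$.

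With $\beta=1$ and no noise, (2) is the fitted Q-iteration of Wang et al. with damping and on-policy data. It also covers a model-free algorithm. At every state, draw one joint action $\mathbf a$ and one next state $s'$, and update every agent $i$ and action $b$ by

$$Q_i(s,b)\leftarrow Q_i(s,b)+\eta_k\big[R(s,\mathbf a)+\gamma V(s')-Q(s,\mathbf a)\big]\left(\frac{\mathbf 1\{b=a_i\}}{\pi(Q_i(s,\cdot))_{b}}-1+\frac\beta N\right).$$

For $\beta=N$ this is the VDN temporal difference step divided by the agent's own action probability, the normalization of Leslie and Collins (2005).

Since $\mathbb E[F]=\beta e$, we have $F(Q)=0$ exactly when $Q=\Pi Y$. We call such a table a *fixed point*.

## 3 Matched Operators

This section defines the matching condition, shows that it characterizes convergence, and then studies what the convergent algorithms learn.

### 3.1 The Matched Operator

A backup $\mathcal B$ is **matched** to $\pi$ if there is a function $f$ with $f(0)=0$ such that

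$$\mathcal B(q)=\sum_{i=1}^Nf(q_i)\qquad\text{and}\qquad\nabla f=\pi.\tag{3}$$

A rule has at most one matched backup, and $f$ is convex by Assumption 2.2. For instance, $\nabla mm_\omega=soft_\omega$.

### 3.2 Convergence

A run of (2) **settles** if $Q^k$ is bounded, $V^k$ converges, and every limit point of $Q^k$ is a fixed point. The pair $(\mathcal B,\pi)$ is **stable** if for every game, initial table and noise bound there is a constant $C_0$, independent of the steps, such that the run settles with probability at least $1-C_0\sum_k\eta_k^2$.

**Theorem 3.1 (Characterization).** *Fix $N\ge2$, $n\ge2$, $\gamma\in(0,1)$ and $\beta>0$. Under Assumptions 2.1–2.3, the pair $(\mathcal B,\pi)$ is stable if and only if $\mathcal B$ is matched to $\pi$. More precisely:*

*(I) If $\mathcal B$ is matched, the pair is stable. If the table is reset to $Q^0$ whenever it leaves a sufficiently large fixed ball, the run settles almost surely. For every $P$ and Lebesgue-almost every $R$, each run that settles converges to a single fixed point, almost surely.*

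*(II) If $\mathcal B$ is not matched, there is a game with six states and positive transition probabilities in which $\dot Q=F(Q)$ has an asymptotically stable periodic orbit $\Gamma$, along which $V$ is not constant. There are a neighborhood $U$ of $\Gamma$ and, for each noise bound, a constant $C_0$ such that for $Q^0\in U$ the set of limit points of $Q^k$ equals $\Gamma$ with probability at least $1-C_0\sum_k\eta_k^2$.*

Appendices A.1–A.3 contain the proof.

The idea is as follows. With a matched backup, $V$ moves exactly in the direction of the residual $e$, and changes of policy can only increase $e$. The values therefore become asymptotically monotone. With a mismatch, a change in the agents' preferences also moves $V$ directly, even when it has mean zero under the policy. Two agents on the verge of coordinating respond arbitrarily strongly to a small change in their payoffs, so they can amplify any mismatch. We connect states of this kind into an oscillator.

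### 3.3 Performance Bound

Fixed points need not be unique, because a team can coordinate in several ways. The following bounds hold for all of them. Let $\Delta=\sup_x(\max_bx_b-f(x))\in[0,\infty]$. For Mellowmax, $\Delta=(\log n)/\omega$.

**Theorem 3.2.** *Let $\pi$ satisfy Assumption 2.2, let $\mathcal B$ be matched, and let $Q$ be a fixed point, with value $V$, target $Y$ and policy $\boldsymbol\pi$.*

*(I) If $\boldsymbol\pi'$ differs from $\boldsymbol\pi$ in the policy of one agent, then*

$$V\le V^{\boldsymbol\pi}\qquad\text{and}\qquad V^{\boldsymbol\pi'}\le V+HN\Delta.$$

*(II) If at each state $Y(s,\mathbf a)=g_s(u_1(s,a_1),\dots,u_N(s,a_N))$ for some functions $u_i$ and $g_s$ with $0<l\le\partial_ig_s\le L$, then*

$$V\le V^{\boldsymbol\pi}\le V^*\le V+\frac Ll\,HN\Delta.$$

See Appendix A.4 for the proof.

The hypothesis of (II) is the mixer condition of Gan, Zhang, and Tan (2021, Assumption 4.1), with $l>0$, imposed on the target. The additive learner is then nearly optimal even if it cannot represent that target.

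### 3.4 Eliminating Overestimation

Theorem 3.2 rules out overestimation in the limit. With exact regression, Mellowmax avoids it at every iteration, with a step size that does not depend on the number of agents.

**Theorem 3.3.** *Let $\pi=soft_\omega$, $f=mm_\omega$, $\beta=1$, $\xi^k=0$, $0\le R\le1$ and $Q^0=0$. For any steps $0<\eta_k\le1/(1+\omega H)$, any $N$ and all $k$,*

$$0\le V^k\le V^{k+1}\le V^{\boldsymbol\pi^{k+1}}\le V^*.$$

The proof, in Appendix A.5, uses a variant of the dimension-free improvement lemma that Cen, Chen, and Chi (2022) proved for one-state games.

## 4 Consequences for Soft Mellowmax in Multi-Agent Learning

Gan, Zhang, and Tan (2021) apply SM2 to each utility and then mix the results. When the mixer is the sum, this is a backup of the form $\sum_if(q_i)$, and Theorem 3.1 decides its stability.

**Corollary 4.1.** *In the setting of Theorem 3.1:*

*(I) If $\pi=(1-\epsilon)\,soft_\omega+\epsilon/n$ with $0\le\epsilon<1$, the only stable backup is $\sum_if(q_i)$ with $f=(1-\epsilon)\,mm_\omega+\epsilon\,\mathrm{mean}$. For Boltzmann exploration it is Mellowmax at the same temperature.*

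*(II) If $f$ is the max, $boltz_\alpha$ or $sm_{\alpha,\omega}$ with $\alpha>0$, then $\sum_if(q_i)$ is not stable under any exploration rule satisfying Assumption 2.2.*

Appendix A.6 gives the proof.

In particular, non-expansion is no longer sufficient: the max fails, and so does Mellowmax at any other temperature. This does not conflict with the tabular and one-step results for SM2. It shows that they do not extend to a convergence guarantee for (2).

The cycles of Theorem 3.1 may be small, and $\epsilon$-greedy exploration lies outside Assumption 2.2. The next example shows that with $\epsilon$-greedy exploration and exact regression, the failure can be unbounded.

**Example 4.1.** Take three agents, two actions and $\gamma\ge3/4$. In state $s$, a unanimous joint action earns $0$ and leads to an absorbing state with reward $0$. Any other joint action earns $1$ and stays at $s$. Run (2) with $\beta=1$, no noise, $\sum\eta_k=\infty$ and $Q^0=0$. Use $\epsilon$-greedy exploration with $\epsilon=0.05$ and a common tie-breaking rule.

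By symmetry the agents always share a greedy action, and each deviates from it with probability $p=0.025$. By (1), the additive fit to the indicator of disagreement has uniform average $\theta=\frac32-3p(1-p)>1.42$. Let $\bar Q^k$ be the uniform average of $Q^k(s,\cdot)$. Whenever $f\ge\mathrm{mean}$ and $f(0)=0$,

$$\bar Q^{k+1}=(1-\eta_k)\bar Q^k+\eta_k\theta\big(1+\gamma V^k(s)\big)\ge\bar Q^k+\eta_k\big(\theta+(\gamma\theta-1)\bar Q^k\big).$$

Hence $V^k(s)\ge\bar Q^k\to\infty$. This applies to the max, to Mellowmax, and to SM2 with any $\alpha\ge0$ and $\omega>0$.

## 5 Conclusion and Future Work

For additive value decomposition with synchronous, normalized updates and smooth, strictly monotone exploration, the exploration rule determines the only backup that can be stable. The matched backup converges on all finite cooperative games, and its limits do not overestimate. Every other backup satisfying Assumption 2.1 can cycle, already with two agents.

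We have not treated unnormalized gradient steps, states updated at their on-policy frequencies, or learned non-linear mixers. It would be useful to know whether any operator is stable in those settings, and how large the oscillations caused by a given mismatch can be.

## Appendix

### A.1 Stochastic Approximation

The field $F$ is locally Lipschitz. It has linear growth because $\mathcal B$ is Lipschitz and $\|\Pi\|_\infty\le2N-1$. It therefore generates a flow $\Phi_t$ for all real $t$.

**Lemma A.1** (Benaïm 1999, Propositions 4.1, 5.3 and 6.4, Theorem 5.7). *Suppose $Q^k$ is bounded and obeys (2) for all large $k$, with $\eta_k\to0$, $\sum\eta_k=\infty$ and $\sum\eta_k\xi^k$ convergent. Then its set $\Lambda$ of limit points is compact, connected and invariant. Suppose also that a continuous function $W$ increases strictly along every nonconstant orbit in $\Lambda$, and that $W(\Lambda\cap\{F=0\})$ has empty interior. Then $\Lambda\subset\{F=0\}$.*

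Under Assumption 2.3, $\sum\eta_k\xi^k$ converges almost surely on the event that $Q^k$ is bounded. Indeed, stopped at the exit from any ball, it is a martingale bounded in $L^2$.

**Lemma A.2.** *Let $U$ be bounded and open, and suppose $\Phi_t(\overline U)\subset U$ for $T\le t\le T+1$, where $T>0$. Let $K$ be a compact neighborhood of $\Phi_{[0,T+1]}(\overline U)$. There is $C_0$ such that, for $Q^0\in U$, all iterates lie in $K$ with probability at least $1-C_0\sum\eta_k^2$.*

*Proof.* Choose $r>0$ so that the closed $r$-neighborhoods of $\Phi_{[T,T+1]}(\overline U)$ and $\Phi_{[0,T+1]}(\overline U)$ lie in $U$ and $K$ respectively. Let $\tau$ be the first exit time from $K$, and put $t_k=\sum_{j<k}\eta_j$ and $M_k=\sum_{j<\min(k,\tau)}\eta_j\xi^j$.

Suppose $\sum\eta_k^2\le b$ and $\sup_k\|M_k\|\le b$, where $b\le1$. Since $F$ is bounded and Lipschitz on $K$, the discrete Gronwall inequality gives a constant $c=c(F,K,T)$ such that

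$$\|Q^k-\Phi_{t_k-t_j}(Q^j)\|\le cb$$

whenever $Q^j\in U$, $j\le k\le\tau$ and $t_k-t_j\le T+1$. Fix $b=\min(1,r/c)$. Then all these $Q^k$ lie in $K$, and the first one with $t_k-t_j\ge T$ lies in $U$. By induction, $\tau=\infty$.

Doob's inequality bounds $\Pr(\sup_k\|M_k\|>b)$ by a constant times $\sum\eta_k^2$. If $\sum\eta_k^2>b$, the claim is trivial once $C_0\ge1/b$. ∎

### A.2 Convergence of Matched Operators

In this subsection $\mathcal B$ is matched, so $F$ is $C^\infty$. Put $\Omega(x)=\langle\pi(x),x\rangle-f(x)$, which is unchanged by adding a constant to $x$. Convexity and $f(0)=0$ give

$$0\le\Omega(x)\le f(2x)-2f(x),\qquad\mathbb E[Q]=V+\sum_i\Omega(Q_i)\ge V.\tag{4}$$

**Lemma A.3.** *For every direction $Z\in\mathcal D^{\mathcal S}$,*

$$DV[Z]=\mathbb E[Z],\qquad De[Z]=(\gamma P^{\boldsymbol\pi}-I)\,\mathbb E[Z]+\sum_i\langle D\pi(Q_i)Z_i,F_i\rangle,$$

*where $F_i$ is the component of $F(Q)$ belonging to agent $i$. Hence, along the flow,*

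$$\dot V=\beta e,\qquad\dot e=\beta(\gamma P^{\boldsymbol\pi}-I)e+\sigma,\qquad\sigma=\sum_i\langle D\pi(Q_i)F_i,F_i\rangle\ge0.\tag{5}$$

*Proof.* The first identity is (3). In $e=\mathbb E[Y-Q]$, differentiating the integrand gives $(\gamma P^{\boldsymbol\pi}-I)\mathbb E[Z]$. Differentiating the distribution of agent $i$ gives $\langle D\pi(Q_i)Z_i,\mathbb E[Y-Q\,|\,a_i=\cdot\,]\rangle$. By (1) and $\Pi Q=Q$, the second vector is $F_i$ plus a constant. The constant drops out because the first vector sums to zero. For (5), take $Z=F$ and use $\mathbb E[F]=\beta e$. ∎

**Lemma A.4.** *For all large $\rho$, the bounded open set*

$$U_\rho=\{Q:\ |V(s)|<\rho,\ \ Q_i(s,a)-Q_i(s,b)<2\rho\ \text{ for all }s,i,a,b\}$$

*satisfies $\Phi_t(\overline{U_\rho})\subset U_\rho$ for all $t>0$.*

*Proof.* The functions $f_\rho(x)=f(\rho x)/\rho$ vanish at $0$, are $1$-Lipschitz in the sup norm, and are nondecreasing in $\rho$. They therefore converge uniformly on $\|x\|_\infty\le1$. By (4), uniformly on that ball,

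$$0\le\Omega(\rho x)\le2\rho\big(f_{2\rho}(x)-f_\rho(x)\big)=o(\rho).$$

On $\overline{U_\rho}$ we thus have $\sum_i\Omega(Q_i)=o(\rho)$ and $|Y|\le R_{max}+\gamma\rho$. Along the flow,

$$\dot V=\beta\Big(\mathbb E[Y]-V-\sum_i\Omega(Q_i)\Big),$$

and a difference $d=Q_i(s,a)-Q_i(s,b)$ obeys

$$\dot d=\mathbb E[Y|a_i=a]-\mathbb E[Y|a_i=b]-d.$$

Since $\gamma<1$, for large $\rho$ these derivatives point strictly inward wherever $|V(s)|=\rho$ or $d=2\rho$. ∎

**Proof of Theorem 3.1(I).** Choose $\rho$ large with $Q^0\in U_\rho$. By Lemmas A.2 and A.4, the run stays in a compact set $K$ with probability at least $1-C_0\sum\eta_k^2$. If resets occur on leaving a ball containing $K$, a reset at time $j$ is followed by another with conditional probability at most $C_0\sum_{k\ge j}\eta_k^2$. This tends to zero, so there are almost surely finitely many resets.

It remains to show that bounded runs almost surely settle. Let $\Lambda$ be the limit set from Lemma A.1.

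*(1) Values increase on $\Lambda$.* Orbits in $\Lambda$ are bounded for all real times, so (5) gives

$$e(t)=\int_{-\infty}^t\exp(-\beta(t-t'))\,\big[\beta\gamma P^{\boldsymbol\pi}e+\sigma\big](t')\,dt'.$$

The minimum $e_{min}$ of $e$ over $\Lambda$ and all states therefore satisfies $e_{min}\ge\gamma e_{min}$. Hence $e\ge0$ on $\Lambda$.

Suppose $e$ vanishes at every state for some table in $\Lambda$. The integrand is continuous and nonnegative, so $\sigma=0$ at that table. By Assumption 2.2 every $F_i(s,\cdot)$ is then constant, and $F=\mathbb E[F]=\beta e=0$. Thus $W=\sum_sV(s)$ has $\dot W>0$ at every point of $\Lambda$ that is not fixed.

*(2) Fixed points have few values.* Consider the smooth map $J(Q)=V+(I-\gamma P^{\boldsymbol\pi})^{-1}e$. At a fixed point, $e=0$ and each $F_i$ is constant. There $J=V$, and Lemma A.3 gives

$$DJ[Z]=\mathbb E[Z]+(I-\gamma P^{\boldsymbol\pi})^{-1}(\gamma P^{\boldsymbol\pi}-I)\mathbb E[Z]=0.$$

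By Sard's theorem, the values of $W$ at fixed points form a null set, and so do those of each $V(s)$.

*(3) Conclusion.* By Lemma A.1, $\Lambda$ consists of fixed points. The image of the connected set $\Lambda$ under $V(s)$ is an interval of measure zero, hence a point. So the run settles.

Finally, adding $Z\in\mathcal D^{\mathcal S}$ to $R$ adds $Z$ to the smooth map $Q\mapsto\Pi Y-Q$. By the theorems of Sard and Fubini, for almost every $R$ all zeros of this map are nondegenerate, hence isolated. The connected set $\Lambda$ is then a single point. ∎

### A.3 Oscillation of Unmatched Operators

**Lemma A.5** (Hopf bifurcation; Kuznetsov 2004, Sections 3.5, 5.1 and 5.2). *Let a smooth family of vector fields, indexed by $\nu$, have a common equilibrium with simple eigenvalues $\nu\pm\mathrm i\lambda$, where $\lambda>0$. Suppose that at $\nu=0$ all other eigenvalues have negative real part, and that the flow on a center manifold is*

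$$\dot z=\mathrm i\lambda z+\sum_{2\le j+k\le3}a_{jk}z^j\bar z^k+O(|z|^4).$$

*If $\ell=\mathrm{Re}\,a_{21}-\lambda^{-1}\mathrm{Im}(a_{20}a_{11})<0$, then for all small $\nu>0$ there is an asymptotically stable periodic orbit. Up to an error $O(\nu)$, it is a circle $|z|=c\sqrt\nu$ in the center eigenspace, with $c>0$.*

**Proof of Theorem 3.1(II).**

*(1) A point of mismatch.* Suppose that $D\mathcal B(q)[v]=\mathbb E[v]$ for all $v\in\mathcal D$ at every smooth point $q$, the expectation being under the policy of $q$. A Lipschitz function whose gradient agrees almost everywhere with a continuous field is $C^1$, so the identity holds everywhere. Then $f(x)=\mathcal B(\mathbf a\mapsto x_{a_1})$ has gradient $\pi$, and $\mathcal B(q)-\sum_if(q_i)$ has derivative zero. This would make $\mathcal B$ matched.

So the identity fails at some smooth point $\bar q$, which we shift so that $\mathcal B(\bar q)=0$. It holds for constant $v$. After relabeling the agents, there is therefore a function $X$ of $a_1$ with mean zero under the policy of $\bar q$ and $D\mathcal B(\bar q)[X]\ne0$. Let $\tilde X$ be any nonconstant function of $a_2$ with mean zero under that policy. Put

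$$\psi(t)=\langle\pi(\bar q_1+tX),X\rangle,\qquad\tilde\psi(t)=\langle\pi(\bar q_2+t\tilde X),\tilde X\rangle.$$

Both vanish at $0$. By Assumption 2.2 we can rescale $X$ and $\tilde X$ so that $\psi'(0)=\tilde\psi'(0)=1$. Changing the sign of $\tilde X$ if necessary, we get

$$\kappa:=D\mathcal B(\bar q)[X+\tilde X]\ne0.$$

*(2) The game.* The states are $0,\dots,5$. Write $u_s=(V(s)-V(0))/\kappa$. For parameters $\lambda>0$, $\delta\in(0,1)$ and $\nu$ near $0$, define inputs $I_s$ and couplings $C_s$ as follows.

| $s$ | $I_s$ | $C_s$ |
|---|---|---|
| 0 | $0$ | $0$ |
| 1 | $-\lambda u_2$ | $1+\nu-\lambda u_5$ |
| 2 | $\lambda u_1$ | $1+\nu-\lambda u_5$ |
| 3 | $\lambda u_1$ | $\lambda u_1$ |
| 4 | $\lambda u_1$ | $0$ |
| 5 | $\lambda(u_3-u_4)$ | $1-\delta$ |

States 1 and 2 will oscillate. States 3 and 4 measure the amplitude, and state 5 amplifies the measurement and feeds it back as damping.

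Let $c_s$ be the constant term of $C_s$. By linearity in $V$ we can write

$$I_s(X+\tilde X)+(C_s-c_s)X\tilde X=\lambda\sum_{s'}h(s'|s,\mathbf a)V(s').$$

Here $h$ does not depend on $\lambda,\delta,\nu$, and $\sum_{s'}h(s'|s,\mathbf a)=0$ because only differences of values occur. Set

$$R(s,\cdot)=\bar q+c_sX\tilde X,\qquad P(s'|s,\mathbf a)=\frac16+\frac\lambda\gamma h(s'|s,\mathbf a),$$

and fix $\lambda$ small enough that $P>0$. With $\bar V$ the average of $V$ over the states, the target is

$$Y(s,\cdot)=\bar q+\gamma\bar V+I_s(X+\tilde X)+C_sX\tilde X.$$

*(3) The flow.* If $m=\mathbb E[X]$ and $\tilde m=\mathbb E[\tilde X]$, then (1) gives $\Pi(X\tilde X)=\tilde mX+m\tilde X-m\tilde m$. In particular, the table equal to $\bar q$ at every state is a fixed point, and $F$ is smooth near it. Let $\mathcal E$ be the affine space of tables

$$Q(0,\cdot)=\bar q+w_0,\qquad Q(s,\cdot)=\bar q+w_0+w_s+x_s(X+\tilde X)+y_s(X-\tilde X)\quad(s\ge1).$$

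For every table $Q$, the table $Q+F(Q)$ lies in $\mathcal E$. So $\mathcal E$ is invariant, and all transverse eigenvalues of the Jacobian equal $-1$. On $\mathcal E$, for $s\ge1$,

$$m_s=\psi(x_s+y_s),\qquad\tilde m_s=\tilde\psi(x_s-y_s),$$

$$\kappa u_s=w_s+\mathcal B\big(\bar q+x_s(X+\tilde X)+y_s(X-\tilde X)\big).\tag{6}$$

Note that $\partial u_s/\partial x_s=1$ at the fixed point. Comparing coefficients in $\dot Q=F(Q)$ gives $\dot w_0=-\beta(1-\gamma)w_0+\frac{\beta\gamma\kappa}6\sum_su_s$ and, for $s\ge1$,

$$\begin{aligned}
\dot x_s&=-x_s+I_s+\tfrac12C_s(m_s+\tilde m_s),\\
\dot y_s&=-y_s+\tfrac12C_s(\tilde m_s-m_s),\\
\dot w_s&=-\beta w_s+(\beta-1)\big[(I_s-x_s)(m_s+\tilde m_s)-y_s(m_s-\tilde m_s)\big]+(\beta-2)C_sm_s\tilde m_s.
\end{aligned}\tag{7}$$

The variable $w_0$ does not occur in (7) and contributes the eigenvalue $-\beta(1-\gamma)$. The linearization of (7) has $\dot y_s=-(1+c_s)y_s$ and $\dot w_s=-\beta w_s$. When these variables vanish, its remaining part, with $z=x_1+\mathrm ix_2$, is

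$$\dot z=(\nu+\mathrm i\lambda)z,\quad\dot x_3=-x_3+\lambda x_1,\quad\dot x_4=-x_4+\lambda x_1,\quad\dot x_5=-\delta x_5+\lambda(x_3-x_4).$$

The eigenvalue hypotheses of Lemma A.5 therefore hold.

*(4) The sign of $\ell$.* Set $\nu=0$. Take a $C^5$ center manifold inside $\mathcal E$ and write it as a graph over $z$. Let $O_j$ mean $O(|z|^j)$, with constants that may depend on $\delta$. Tangency to the center eigenspace gives, for $s\ge1$,

$$y_s,\ w_s,\ x_5,\ x_3-x_4=O_2,\qquad x_3=\mathrm{Re}\frac{\lambda z}{1+\mathrm i\lambda}+O_2,$$

and each of $u_s,m_s,\tilde m_s$ equals $x_s+O_2$. Since $\dot z=\mathrm i\lambda z+O_2$, comparing Taylor coefficients yields the following rule.

> (∗) Suppose $\dot g=-bg+p+O_3$ on the manifold, where $b>0$ and $p$ is a quadratic form in $z,\bar z$. Then $g=O_2$, and for $j+k=2$ the coefficient of $z^j\bar z^k$ in $g$ is that of $p$ divided by $b+\mathrm i\lambda(j-k)$. In particular, $p=0$ gives $g=O_3$.

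*States 3 and 4.* Subtract their equations in (7). Their inputs agree, their variables differ by $O_2$, and $C_3=O_1$. So $y_3-y_4$ and $w_3-w_4$ have forcing terms $O_3$, and both are $O_3$ by (∗). With $g=x_3-x_4$, (6) and (7) then give

$$u_3-u_4=g+O_3,\qquad\dot g=-g+\lambda x_1x_3+O_3.$$

The coefficient of $z\bar z$ in $x_1x_3$ is $\lambda/(2(1+\lambda^2))$. By (∗), its coefficient in $g$ is $\lambda^2/(2(1+\lambda^2))$.

*State 5.* Its variables and its input are all $O_2$, so

$$\dot x_5=-\delta x_5+\lambda g+O_3,\qquad\dot y_5=-(2-\delta)y_5+O_4,\qquad\dot w_5=-\beta w_5+O_4.$$

By (∗) and (6), $u_5=x_5+O_3$, and the coefficient of $z\bar z$ in $u_5$ is $\lambda^3/(2\delta(1+\lambda^2))$.

*States 1 and 2.* Their equations involve the other states only through the term $-\lambda u_5$ in $C_1$ and $C_2$. This term contributes $-\lambda u_5z+O_4$, which is $O_3$, to $\dot z$. It contributes $O_4$ to the equations for $y_1,y_2,w_1,w_2$.

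These four functions are $O_2$. Their Taylor coefficients of degrees two and three are therefore determined, in that order, by their own equations modulo $O_4$ and by $\dot z$ modulo $O_3$. The divisors are the nonzero numbers $b+\mathrm i\lambda(j-k)$ with $b\in\{2,\beta\}$. Hence these coefficients do not depend on $\delta$, and

$$\dot z=G(z,\bar z)-\lambda u_5z+O_4,$$

where $G$ is a cubic polynomial independent of $\delta$. The feedback term leaves $a_{20}$ and $a_{11}$ unchanged, and only the $z\bar z$ term of $u_5$ contributes to $a_{21}$. Thus

$$\ell=\ell_0-\frac{\lambda^4}{2\delta(1+\lambda^2)},$$

with $\ell_0$ independent of $\delta$. Fix $\delta$ so small that $\ell<0$, and then take $\nu>0$ small. Lemma A.5 gives an asymptotically stable periodic orbit $\Gamma$. On it $u_1=\mathrm{Re}\,z+O(\nu)$ takes both signs, so $V$ is not constant.

*(5) The iterates.* The basin of $\Gamma$ is open and invariant, and its compact subsets are attracted uniformly. Let $U$ be a bounded open neighborhood of $\Gamma$ with closure in the basin. Lemma A.2 applies with $T$ large and $K$ inside the basin. On the event that the run stays in $K$, its limit set $\Lambda$ is almost surely a nonempty compact invariant subset of the basin. Since $\Lambda=\Phi_t(\Lambda)$ is attracted uniformly to $\Gamma$, we get $\Lambda\subset\Gamma$. Invariance then gives $\Lambda=\Gamma$. Such a run does not settle, so the pair is not stable. ∎

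### A.4 Performance Bound

**Proof of Theorem 3.2.** At a fixed point $\mathbb E[Q]=\mathbb E[Y]$. By (4), $V\le\mathbb E[R]+\gamma P^{\boldsymbol\pi}V$, and iterating gives $V\le V^{\boldsymbol\pi}$.

At each state put $A_i=\max_b\mathbb E[Y|a_i=b]-\mathbb E[Y]\ge0$. By (1) and the definition of $\Delta$,

$$\mathbb E[Y]+\sum_iA_i=\max_{\mathbf a}Q(s,\mathbf a)\le V+N\Delta.\tag{8}$$

(I) If agent $i$ deviates, the mean of $Y$ under $\boldsymbol\pi'$ is at most $\mathbb E[Y]+A_i\le V+N\Delta$. Iterating gives $V^{\boldsymbol\pi'}\le V+HN\Delta$.

(II) Let $d_i=\max_bu_i(s,b)-\mathbb E[u_i]$. Switching agent $i$ to a maximizer of $u_i$ shows that $A_i\ge l\,d_i$. Switching all agents shows that $\max_{\mathbf a}Y-\mathbb E[Y]\le L\sum_id_i$. Also $\sum_iA_i\le N\Delta$, by (8) and $V\le\mathbb E[Y]$. Hence

$$\max_{\mathbf a}Y\le\mathbb E[Y]+\sum_iA_i+\Big(\frac Ll-1\Big)\sum_iA_i\le V+\frac LlN\Delta.$$

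The left side is the optimal Bellman operator applied to $V$. Iterating gives $V^*\le V+(L/l)HN\Delta$. ∎

### A.5 Eliminating Overestimation

**Lemma A.6** (compare Cen, Chen, and Chi 2022, Lemma 4.3). *Let $\mu,\mu'$ be product distributions with full support, let $\Pi$ be the projection (1) under $\mu$, and let $0\le Y\le H$. Then*

$$|\mathbb E_{\mu'}[Y-\Pi Y]|\le H\,\mathrm{KL}(\mu'\|\mu).$$

*Proof.* Let $\mu_t$ be the product of the marginals $\mu_{t,i}=(1-t)\mu_i+t\mu_i'$. Put $g(t)=\mathbb E_{\mu_t}[Y]$ and $h(t)=\mathrm{KL}(\mu_t\|\mu)$. By (1), $\mathbb E_{\mu'}[\Pi Y]=g(0)+g'(0)$. Under $\mu_t$, the variables $Z_i=(\mu_i'-\mu_i)(a_i)/\mu_{t,i}(a_i)$ are independent with mean zero, and

$$g''(t)=\mathbb E_{\mu_t}\Big[Y\Big(\sum_iZ_i\Big)^2\Big]-\mathbb E_{\mu_t}\Big[Y\sum_iZ_i^2\Big],\qquad h''(t)=\sum_i\mathbb E_{\mu_t}[Z_i^2].$$

Both terms of $g''$ lie in $[0,Hh'']$, so $|g''|\le Hh''$. Integrate twice, using $h(0)=h'(0)=0$. ∎

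**Proof of Theorem 3.3.** We show by induction that $e^k\ge0$ and $V^k\ge0$. Both hold at $k=0$. Drop the index $k$, and use primes for iteration $k+1$.

From $e\ge0$ and (4) we get $V\le\mathbb E[Q]\le\mathbb E[Y]$. Hence $V\le V^{\boldsymbol\pi}\le H$ and $0\le Y\le H$. At each state, $\boldsymbol\pi(\mathbf a)=n^{-N}\exp(\omega(Q(\mathbf a)-V))$, so

$$\log(\boldsymbol\pi'/\boldsymbol\pi)=\omega\big(\eta F-(V'-V)\big).$$

Taking expectations under $\boldsymbol\pi$ and under $\boldsymbol\pi'$ gives

$$V'-V=\eta e+\frac{\mathrm{KL}(\boldsymbol\pi\|\boldsymbol\pi')}\omega\ge0,\qquad\eta\,\mathbb E_{\boldsymbol\pi'}[F]=V'-V+\frac{\mathrm{KL}(\boldsymbol\pi'\|\boldsymbol\pi)}\omega.$$

In particular $Y'\ge Y$. Since $Y-Q'=(Y-\Pi Y)+(1-\eta)F$, Lemma A.6 yields

$$e'\ge\mathbb E_{\boldsymbol\pi'}[Y-Q']\ge\Big(\frac{1-\eta}{\eta\omega}-H\Big)\mathrm{KL}(\boldsymbol\pi'\|\boldsymbol\pi)\ge0.$$

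This completes the induction, which has also established $V^k\le V^{k+1}$ and $V^k\le V^{\boldsymbol\pi^k}$ for all $k$. ∎

### A.6 Consequences for Soft Mellowmax

**Proof of Corollary 4.1.** (I) The rule satisfies Assumption 2.2, since $\langle v,D\pi(x)v\rangle$ is $(1-\epsilon)\omega$ times the variance of $v$ under $soft_\omega(x)$. The stated $f$ is the unique function with $f(0)=0$ and $\nabla f=\pi$. Apply Theorem 3.1.

(II) The max satisfies Assumption 2.1 but is not differentiable, so it is not matched to any rule. For the other two operators,

$$\partial_b\,sm_{\alpha,\omega}(x)=\Big(1+\frac\alpha\omega\Big)soft_{\alpha+\omega}(x)_b-\frac\alpha\omega\,soft_\alpha(x)_b,$$

$$\partial_b\,boltz_\alpha(x)=soft_\alpha(x)_b\big(1+\alpha(x_b-boltz_\alpha(x))\big).$$

These derivatives are bounded, so Assumption 2.1 holds. Both are negative when $x_b=-t$, the other coordinates are $0$, and $t$ is large. The gradient is then not a probability vector, so no exploration rule is matched. Theorem 3.1(II) applies. ∎
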